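# THE EXACT ℓ¹ DUAL TRAJECTORY CAN HAVE NEARLY m^{5/4} KICKS ON TYPICAL GAUSSIAN COMPRESSIVE SENSING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basis pursuit can be solved by following the piecewise affine gradient flow of its dual, at the cost of one iteration for each change of slope, or kick. We count the kicks on random noiseless problems. The matrix is Gaussian of size $m\times n$ with $m<n=O(m)$. The signal has $s=\lfloor m/(\eta\log m)\rfloor$ independent uniform non-zero entries, where $\eta>0$ is fixed, and the flow starts at the origin. We prove that, with probability tending to one, there are at least $m^{5/4-C\eta}$ kicks, where $C$ is an absolute constant. On the same problems, an approximate trajectory that never releases a constraint returns the same exact solution after $O(s)$ kicks. For small $\eta$, the exact trajectory is therefore longer by a factor close to $m^{1/4}$. This factor comes from the persistence exponent of integrated Brownian motion.

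**Key words.** Compressive sensing, Inverse scale space, Maximal monotone operator, Average-case complexity, Integrated Brownian motion.

**AMS subject classifications.** 34A60, 60G15, 68Q25, 90C05.

## 1. Introduction

A sparse vector $u^*\in\mathbb R^n$ observed through $b=Au^*\in\mathbb R^m$ is commonly recovered by solving

$$(P_{\ell^1})\qquad \min\ \|u\|_1\quad\text{s.t.}\quad Au=b.$$

Tendero, Ciril, Darbon and Serna [15] solve this problem by computing the gradient flow of its dual exactly. The flow is piecewise affine, and each kick costs one non-negative least squares problem. The same dynamics underlies the adaptive inverse scale space method [3] and the saddle-to-saddle limit of diagonal linear networks [13]. It is a form of the gravitational method [4], and has been extended to the Lasso and to quadratic programs [7, 8].

The general upper bounds on the number of kicks are exponential [13, 15]. Exponential lower bounds are known on specially designed inputs, for the gravitational method [11] and for the Lasso path [10]. Strong assumptions make the flow simple. It avoids columns outside the support under an irrepresentable condition [12]. It has one kick per non-zero entry under a restricted isometry condition combined with gaps between the amplitudes [13]. These results do not give the count on the random problems used as benchmarks. The conclusion of [15] asks whether an exact or an approximate trajectory is computationally preferable.

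This paper answers that question, in terms of the number of kicks, for Gaussian matrices of bounded aspect ratio, uniform amplitudes and $m\approx\eta s\log m$ with $\eta$ small. These problems lie well inside the recovery region, and only $O(s)$ columns ever take part in the flow. One might therefore expect $O(s)$ kicks. We prove that there are at least $m^{5/4-C\eta}$, whereas a nearby trajectory needs only $O(s)$. We know of no earlier superlinear bound for this flow with a random matrix and a typical signal.

The extra kicks come from constraints that are released and hit again many times. Whenever a column of the support enters, it gives a small random impulse to the velocity of every other constraint. The distance to such a constraint is thus a reflected *integrated* random walk. That walk avoids the wall for $N$ steps with probability of order $N^{-1/4}$ [1, 14], so it should return about $N^{1/4}$ times in $N$ steps. The difficulty is that the returning constraints also act on each other, through columns on which the past already depends. We control this feedback from long time windows down to windows that contain few impulses.

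**Outline of the paper.** Section 2 defines the two trajectories and states the results. Section 3 states the intermediate propositions and deduces the lower bound. Section 4 lists what remains open. The proofs are in appendix 5, the notation is in appendix 6, and the probabilistic background is in appendix 7.

## 2. Two Trajectories Solving $(P_{\ell^1})$

We fix $\eta>0$ and $C_0>1$, and let $m\to\infty$ in the following model.

**(H)** We have $m<n\le C_0m$, and the columns $a_j$ of $A$ are independent $N(0,\mathrm{Id}/m)$ vectors. The vector $u^*$ has a given support $T$ of size $s=\lfloor m/(\eta\log m)\rfloor$. Its non-zero entries are uniform on $[-1,1]$, independent of each other and of $A$. The datum is $b=Au^*$.

Changing the signs of columns, we assume $u^*\ge0$. Up to the sign of $\lambda$, the trajectory of [15] is the unique solution of

$$\dot\lambda=d:=b-Au,\qquad x:=A^T\lambda,\qquad |x_j|\le1,\qquad u_jx_j=|u_j|,\qquad\lambda(0)=0.\tag{2.1}$$

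Here $d$ and $u$ are right-continuous step functions. A *kick* is a jump of $d$, and $K$ denotes the number of kicks.

A column $j$ is *true* if $j\in T$ and *null* otherwise. It is *tight* when $|x_j|=1$ and *active* when $u_j\ne0$. It *turns* at a time when it is tight but not active. We write $\tau_j$ for the first time at which it is tight, and call $\Gamma(t)=\{j:\tau_j\le t\}$ the set of *touched* columns.

Let $P_S$ be the projection onto the orthogonal complement of the columns in $S$. We use the following standard facts [2, 15]. If $S$ is the active set then $d=P_Sb$, and $\|d\|$ is non-increasing. Solutions with data $b$ and $b'$ differ by at most $t\|b-b'\|$ at time $t$. Deleting constraints that are untouched at time $t$ does not change the solution on $[0,t]$.

**THEOREM 2.1 (Number of kicks of the exact trajectory).** *There is an absolute constant $C$ such that, under (H), with probability tending to one,*
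$$K\ge m^{5/4-C\eta}.$$

For comparison, consider the trajectory in which a touched constraint is never released:
$$\dot\lambda=d:=P_{\Gamma(t)}b,\qquad\lambda(0)=0.\tag{2.2}$$
We again write $d=b-Au$, with $u$ supported on $\Gamma(t)$. This is the selection rule of least angle regression [5].

**PROPOSITION 2.2 (An approximate trajectory).** *Under (H), with probability tending to one, (2.2) has $O(s)$ kicks, and both trajectories end with $u=u^*$. Their distance is $o(\sqrt s)$ at all times, while their endpoints have norm of order $\sqrt s$.*

## 3. From Integrated Brownian Motion to the Number of Kicks

We may assume that $\eta$ is small. Statements about the trajectory hold outside an event of probability $o(1)$. From proposition 3.3 on we also assume $K\le m^2$, since otherwise the theorem holds. The symbol $\lesssim$ hides powers of $\log m$. We put $z=u^*-u$.

**PROPOSITION 3.1 (Decay of the residual).** *Both trajectories have length at most $C\sqrt s$ and end with $u=u^*$. Along (2.1) we have $\|z\|\le2\|d\|$ and, for $t\le\sqrt m$,*
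$$\|d(t)\|^2\le\frac{Cs}{(1+t)^3},\qquad \|u^*\|_1-\langle b,\lambda(t)\rangle\le\frac{Cs}{t^2},\qquad\#\{i\in T:u_i(t)\le0\}\le\frac{Cs}t.$$

Let $\lambda^{(j)}$ solve (2.1) with column $j$ removed from both the matrix and the signal. Put $\Delta_j=\int_0^\infty|\langle a_j,\dot\lambda^{(j)}\rangle|$, and call $j$ *deviant* if $\Delta_j>1/4$. Let $D$ be the set of deviant null columns, and let $\omega=(\log m)^{-1/4}$.

**PROPOSITION 3.2 (Few columns are touched early).** *For $t\le\tau_j$ we have $|x_j(t)|\le\Delta_j+2tu_j^*$. There is an absolute $c_0>0$ such that $|D|\lesssim m^{1-c_0\eta}$. For $\theta\in\{1/4,\omega\}$ and $v\ge m^{-1/2}$,*
$$\#\{i\in T:u_i^*\le v,\ \Delta_i>\theta\}\lesssim sv\,m^{-16c_0\eta\theta^2}.$$

*Proofs.* See appendix 5.1. ∎

In particular, a non-deviant column satisfies $|x_j(t)|\le3/4$ as long as $tu_j^*\le1/4$.

**The dynamics at one scale.** Put $\gamma=1-s/m$ and define the *field* of column $j$ by $w_j=u_j+\langle a_j,d\rangle/\gamma$. An active column has $u_j=w_j$, and an inactive one has $\dot x_j=\gamma w_j$. Hence $x_j$ is the reflection of $\gamma\int w_j$ in $[-1,1]$.

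Suppose that $R\subset T$ and that all columns of $T\setminus R$ are active. Let $\Sigma$ be the union of $R$ and a set of null columns containing the active ones. Then $d=P_{T\setminus R}A_\Sigma z_\Sigma$, so that
$$w_\Sigma=u^*_\Sigma+Ez_\Sigma,\qquad E:=\gamma^{-1}A_\Sigma^TP_{T\setminus R}A_\Sigma-\mathrm{Id}.\tag{3.1}$$

A *scale* is a number $t=2^l\|u^*\|/\|b\|$, $l\in\mathbb N$, lying in $[e^{\sqrt{\log m}},m^{2/5}]$. We attach to it
$$r=s/t,\qquad\varepsilon=(t^{-1}+m^{-c_0\eta})^{1/4}.$$
Working *in the units of $t$* means dividing time by $t$ and multiplying $b,u^*,u,z,w,d$ by $t$. This leaves the equations unchanged. The norm $|||\cdot|||$ measures the supremum and the quadratic variation of each coordinate (see **(iii)** in appendix 6).

**PROPOSITION 3.3 (and definition: regular columns).** *Work in the units of a scale. Let $R$ be the set of true columns with $u_i\le0$ at some time of $\mathcal I=[1/\log m,4]$. Call $i\in R$ regular if $|w_i-u_i^*|\le\varepsilon\max(u_i^*,1)$ on $\mathcal I$ and, in case $u_i^*<16$, it is not deviant. Call the other elements of $R$ irregular. With $\Sigma=R\cup D$, we have on $\mathcal I$*
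$$|R|\lesssim r,\qquad\|E\|\lesssim\varepsilon^2,\qquad|||w_\Sigma-u^*_\Sigma|||\lesssim\varepsilon^2\sqrt r,\qquad\sum_{i\ \mathrm{irregular}}u_i^{*2}\lesssim\varepsilon^2r.\tag{3.2}$$
*On $[1,4]$, a regular column is active exactly when it has been touched. On that interval, with $z_i^0(\tau)=u_i^*\mathbf 1_{\tau<\tau_i}$,*
$$|||z_\Sigma-z^0_\Sigma|||\lesssim\varepsilon\sqrt r,\qquad\|d-P_\Gamma b\|\lesssim\varepsilon\sqrt r.\tag{3.3}$$

*Proof.* See appendix 5.2. ∎

About $r$ true columns enter at a given scale. We need a scale at which the null columns outnumber them. Let $k(t)$ count the null columns that are tight at some time of $(t,2t]$.

**PROPOSITION 3.4 (A crowded scale).** *There is a scale $t\in[m^\eta,m^{C\eta}]$ such that $k:=k(t)\ge m^\eta s/t$, and $k(t')\le kt'/t$ for all scales $t'\ge t$.*

*Proof.* See appendix 5.3. ∎

We fix a deterministic power of two $L\asymp m^{c\eta}$, with $c$ small enough that at this scale and all later ones
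$$\varepsilon\le L^{-200},\qquad r\le L^{-200}k.\tag{3.4}$$
Note also that $k\le|D|\lesssim\varepsilon^4m$.

**The impulses and their times.** The past depends on untouched true columns only through their weighted sum. This is the source of fresh randomness.

**LEMMA 3.5 (Gaussian impulses).** *Fix an ordered set $Y\subset T$ and a set $Y'\subset T\setminus Y$. Let $\mathcal F$ be generated by $u^*$, by $g=\sum_{Y\cup Y'}u_i^*a_i$ and by the columns outside $Y\cup Y'$. Let $M$ be an $\mathcal F$-measurable matrix with $q$ rows and $\|\gamma MM^T-\mathrm{Id}\|\le\rho\le1/2$. Write $g_l$ and $e_l$ for the sums of $u_i^*a_i$ and $u_i^{*2}$ over the first $l$ elements of $Y$. Put $e=\|u_Y^*\|^2$ and $\alpha=e/\|u^*_{Y\cup Y'}\|^2$.*

*There is a $q$-dimensional Brownian motion $B$, independent of $\mathcal F$, such that, as functions of $l$ and except with conditional probability $\exp(-q\log^2m)$,*
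$$|||B(e_l/\gamma m)|||\lesssim\sqrt{qe/m},\qquad|||Mg_l-B(e_l/\gamma m)|||\lesssim\alpha\|Mg\|+(\rho+\sqrt\alpha)\sqrt{qe/m}.$$

*Proof.* See appendix 5.4. ∎

If $Y\cup Y'$ is untouched at time $\tau_0$, the past coincides with that of the problem with these constraints deleted, which is $\mathcal F$-measurable. We always apply the lemma to that problem, and then take a union bound over the possible sets.

In the units of a scale, a *window* is an interval $W=(\tau_0,\tau_0+H]\subset[1,3]$ whose endpoints are dyadic rationals with denominators at most $m$. Let $e_W(\tau)$ be the sum of $u_i^{*2}$ over the regular columns with $\tau_0<\tau_i\le\tau$.

**LEMMA 3.6 (The impulses arrive at a steady rate).** *For every window with $1/r\le H\le1/L$ there are $\nu_W$ and $\delta_W\ge0$ such that $m^{-o(1)}r\le\nu_W\lesssim r$ and*
$$|e_W(\tau)-\nu_W(\tau-\tau_0)|\lesssim rH(H+\varepsilon)+\sqrt{rH}+\delta_W\qquad(\tau\in W).$$
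*The sum of $\delta_W$ over any family of disjoint windows is $\lesssim\varepsilon^2r$.*

*Proof.* See appendix 5.5. ∎

**PROPOSITION 3.7 (A starting window).** *At some scale in $[t,Lt)$ there is a window $W_-$ of length $L^{-102}$ in which $\gtrsim kL^{-102}$ null columns turn and satisfy $\sup_{W_-}w_j^2\lesssim L^{-102}r/m$.*

*Proof.* See appendix 5.6. ∎

From now on $r$, $\varepsilon$, $R$ and the units refer to this last scale.

**Control of the feedback.** For $S\subset\Sigma$ put $G^S=(\mathrm{Id}+E\mathbf 1_S)^{-1}E$. This matrix gives the response of the fields to a change of the active set. It may be atypical for one set $S$ chosen by the trajectory. The next lemma shows that it cannot be atypical for many successive groups of entering columns.

**LEMMA 3.8 (Average size of the response).** *The following holds simultaneously for all $R,\Sigma$ with $\|E\|\le1/2$. Let $(S_l,J_l,Y_l)_l$ be any finite sequence of triples of subsets of $\Sigma$. Assume that the $Y_l$ are pairwise disjoint, and that $Y_l\cap(S_{l'}\cup J_{l'})=\varnothing$ for $l'\le l$. Then*
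$$m\sum_l\|G^{S_l}_{J_lY_l}\|^2\lesssim|R|+\sum_l(|J_l|+|Y_l|)+\|E\|^2\Big(|\Sigma|+\sum_l|S_l\triangle S_{l+1}|\Big).$$

*Proof.* See appendix 5.7. ∎

Put $H_p=L^{-100-p}$, and define $\bar p=O(1/\eta)$ by $L^{70}\le rH_{\bar p}<L^{71}$. When a window is cut into $L$ parts, a constant proportion of the parts each inherit a fraction of order $L^{-3/4}$ of its nearly turning columns. Iterating this gives the central estimate.

**PROPOSITION 3.9 (Returns in short windows).** *There are $\gtrsim L^{\bar p}$ disjoint windows with the following two properties. A regular column is first touched in the middle third. Moreover, $\gtrsim kL^{-103-3\bar p/4}$ columns are not tight during the middle third and become tight during the last third.*

*Proof.* See appendix 5.8. ∎

It remains to check that these returns occur at different kicks.

**LEMMA 3.10 (No triple return).** *Almost surely there are no times $\tau'<\tau''$ with all of the following properties: $|\Gamma(\tau'')|<m$ and $T\not\subset\Gamma(\tau'')$; some column is first touched at $\tau'$ and is active on $[\tau',\tau'')$; three columns are tight at $\tau''$ and at no time of $[\tau',\tau'')$.*

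*Proof.* See appendix 5.9. ∎

*Proof of theorem 2.1.* Take a window from proposition 3.9. For each returning column, the first time of the last third at which it is tight is a kick. We have $\Gamma\subset T\cup D$, and the non-deviant true columns of small amplitude are still untouched. By lemma 3.10, at most two returning columns share a kick. Since $L^{\bar p}\ge rL^{-171}$, (3.4) gives
$$K\gtrsim kL^{\bar p/4-103}\ge kr^{1/4}L^{-146}\ge r^{5/4}.$$
Finally, $r\ge s/(Lt)\ge m^{1-C\eta}$. ∎

## 4. Conclusion

Under (H) with small $\eta$, the exact trajectory has polynomially more kicks than an approximate trajectory with the same primal output. The excess comes from repeated returns to the same constraints.

We expect $5/4$ to be the correct limiting exponent, but we prove no matching upper bound. The proof also does not cover $s$ proportional to $m$. In that regime a fixed proportion of the small true columns can be touched early, and lemma 3.5 does not apply to them. Our model has unnormalized columns and exact arithmetic, whereas the experiments of [15] use normalized columns and floating point.

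## 5. Appendix

### 5.1. Proofs of propositions 3.1, 2.2 and 3.2

*Proposition 3.1.* Let $I$ be the set of true columns with $u_i\le0$ in the case of (2.1), and the set of untouched true columns in the case of (2.2). Put $\Phi=\sum_Iu_i^*(1-x_i)$. For (2.1) this equals $\|u^*\|_1-\langle b,\lambda\rangle$. In both cases $\dot\Phi=-\|d\|^2$ between kicks, $\Phi$ has no upward jump, and $\|d\|$ is non-increasing.

We argue up to the first time at which $\|\lambda\|^2=s\sqrt{\log m}$. The length bound will show that this time is never reached. At most $\|A^T\lambda\|^2$ columns are tight, so (G1) of lemma 7.1 gives $\|u_I^*\|\le\|z\|\le2\|d\|$.

For $t\le\sqrt m$, split $I$ at the amplitude $24/t$ and use (G3):
$$\Phi\le2\|u_I^*\|_1\le Cs/t^2+t\|d\|^2/3.$$
Thus $(t^3\Phi)'\le Cs$, and $\Phi\le Cs/t^2$. It follows that $\|d(t)\|^2\le2\Phi(t/2)/t\le Cs/t^3$. We also have $\|d\|\le\|b\|\le C\sqrt s$ and $|I|\le2s/t+t^2\|u_I^*\|^2\le Cs/t$.

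For $t\ge\sqrt m$, the monotonicity of $\|d\|$ gives $|I|\le C\sqrt m$, so $\Phi\le Cm^{1/4}\|d\|$. Integration gives $\Phi\le C\sqrt m/t$, and hence $\|d\|\le Cm^{1/4}/t$. As long as $I\neq\varnothing$ we have $\|d\|\ge m^{-2}$. So $I$ is empty by time $m^3$, and then $d=0$ and $z=0$. Integrating $\|d\|$ gives the length bound.

*Proposition 2.2.* Each kick of (2.2) enlarges $\Gamma$, and $|\Gamma|\le\|A_\Gamma^T\lambda\|^2\le Cs$. At both endpoints $\|A_T^T\lambda\|^2=s$, so $\|\lambda\|\asymp\sqrt s$.

Let $\Sigma$ consist of $T$, $D$ and the columns touched by (2.2). By proposition 3.2, proved next, $|\Sigma|=O(s)$ and both trajectories lie in the span of $A_\Sigma$. By (G1), each satisfies $\dot x_\Sigma=u^*_\Sigma-u_\Sigma+f$ with $\|f\|=o(\|d\|)$. Whether $x_j$ is reflected or stopped at $\pm1$, we get $|x_j(t)-\min(tu_j^*,1)|\le2\int|f_j|$. Since $\int\|f\|=o(\sqrt s)$, the claim follows from (G1).

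*Proposition 3.2.* Until $\tau_j$, the constraint $j$ may be deleted. Hence $\|\lambda-\lambda^{(j)}\|\le tu_j^*\|a_j\|$, which gives the first claim. The path $\lambda^{(j)}$ is independent of $a_j$, and has length at most $C\sqrt s$ when the reduced problem satisfies (G1) and (G3). On that event Jensen's inequality gives $\mathbb E_{a_j}\exp(c\Delta_j^2m/s)\le2$. The counts follow from Markov's inequality and a union bound over dyadic $v$. ∎

### 5.2. Proof of proposition 3.3

**LEMMA 5.1 (Variation bounds).** *(a) If $f$ has at most $m^2$ jumps, then $V(Mf)\lesssim\|M\|V(f)$ and $|||Mf|||\lesssim\|M\|\,|||f|||$. (b) If $j$ turns in $(\tau,\tau']$, then $\sup|w_j|\le V(w_j)$ on $[\tau,\tau']$. (c) On any interval, $|||u_j|||\le C|||w_j|||$.*

*Proof.* (a) This is the Rademacher–Menshov argument. Number the jumps, and let $Q(f)$ be the sum of the squared Euclidean increments of $f$ over all dyadic blocks of jumps. Every increment is a sum of $O(\log m)$ such increments. Hence $V(f)^2\lesssim Q(f)\lesssim V(f)^2$, while $Q(Mf)\le\|M\|^2Q(f)$. The supremum is bounded by the initial value plus $V$.

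(b) At a turning time $\sigma$, feasibility gives $x_j(\sigma)w_j(\sigma^-)\ge0\ge x_j(\sigma)w_j(\sigma)$.

(c) Consider a partition. If $j$ has the same status at both ends of a step, the increment of $u_j$ is no larger than that of $w_j$. A step from active to inactive contains a turn, so (b) bounds its increment. Each step from inactive to active, except the first, follows such a step, and (b) applies to the interval spanning both. These spanning intervals do not overlap. The first activation costs at most $\sup|w_j|$. ∎

Put $\tau_*=1/\log m$ and $r_*=r\log m$. Define $R(\tau)$ like $R$, using the interval $[\tau_*,\tau]$. Suppose that $|R(\tau)|\le r_*\log m$. Then (G2) gives $\|E\|\lesssim\varepsilon^2$ for $\Sigma=R(\tau)\cup D$.

A column $i\in R(\tau)$ either has $u_i(\tau_*)\le0$ or turns at the wall $+1$. In both cases $u_i^*\le|z_i(\tau_*)|+\sup|(Ez)_i|$. By (3.1) and lemma 5.1(c),
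$$|||z_\Sigma|||\le C\|z(\tau_*)\|+C|||Ez_\Sigma|||.$$
Since $\varepsilon$ is smaller than every negative power of $\log m$, lemma 5.1(a) absorbs the last term. Hence $|||z_\Sigma|||\le C\sqrt{r_*}/\tau_*$. As $u_i^*\le\sup|z_i|$ on $R(\tau)$, (G3) now gives $|R(\tau)|\le Cr_*$. By proposition 3.1, the set starts with at most $Cr_*$ elements and gains at most $Cr_*$ at one kick. The supposition therefore holds on all of $\mathcal I$, by induction on the kicks.

This proves the first three bounds in (3.2). The fourth follows from the third and from proposition 3.2.

Let $i$ be regular. If $u_i^*\le1/16$, it is untouched until time 4. Otherwise $w_i>0$ on $\mathcal I$, so $x_i$ increases until it reaches 1, and then $i$ stays active. If $u_i^*\ge16$, this happens before time 1. If $u_i^*<16$, then $\tau_i\ge1/64>\tau_*$, so it happens at $\tau_i$.

Thus $z_i-z_i^0=-(w_i-u_i^*)\mathbf 1_{\tau\ge\tau_i}$ on $[1,4]$ for regular $i$. Lemma 5.1(c) and (3.2) handle the other columns, which gives the first part of (3.3). Finally, $\|d-P_\Gamma b\|=\|(\mathrm{Id}-P_\Gamma)d\|\le2\|A_\Gamma^Td\|$. The non-zero entries of $A_\Gamma^Td$ equal $\gamma w_j$ with $j$ null or irregular, so (3.2) gives the second part. ∎

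### 5.3. Proof of proposition 3.4

We use the original units. Let $t_0$ be the smallest scale, $t_1=m^{C_1\eta}$ and $t_2=C_2t_1$, with large absolute constants $C_1,C_2$. Put $y(\tau)=\sqrt{s/(m(1+\tau))}$. Fix the trajectory, take an independent $a\sim N(0,\mathrm{Id}/m)$, and write $\xi(\tau)=\langle a,\lambda(\tau)\rangle$. We first bound from below the probability of
$$\mathcal T=\Big\{a:\ \sup_{\tau\le t_1}|\xi(\tau)|<1\le\xi(t_2)\Big\}.$$

*Step 1. Late times.* The path $\bar d=P_\Gamma b$ has orthogonal jumps. Moreover $\|\bar d(\tau)\|^2\asymp s/\tau^3$ on $[t_0,t_2]$. The upper bound follows from $\|\bar d\|\le\|d\|$. The lower bound follows from (G1), since non-deviant columns with $u_i^*\le1/(4\tau)$ are untouched. Consequently
$$\beta(1/\tau):=\Big\langle a,\ \tau\bar d(\tau)+\int_\tau^{t_2}\bar d\Big\rangle$$
is a centered Gaussian process with independent increments, and $\operatorname{Var}\beta(v)\asymp sv/m$. Differentiation shows that $\int_\tau^{t_2}\langle a,\bar d\rangle=\tau\int_{1/t_2}^{1/\tau}\beta$. By lemma 7.3, with probability at least $4t_1^{-1/2+c}$,
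$$\beta(1/t_0)\ge0,\qquad\int_\tau^{t_2}\langle a,\bar d\rangle\ge cy(\tau)\quad(t_0\le\tau\le t_1).\tag{5.1}$$
This event depends only on $P_0a$, where $P_0=P_{\Gamma(t_0)}$.

*Step 2. Early times.* Let $\mu=(\log m)^{1/8}$. Independently of (5.1), with probability at least $1/2$,
$$\int_\tau^{t_0}|\langle a,(\mathrm{Id}-P_0)d\rangle|\le\mu y(\tau)\qquad(\tau\le t_0).$$
This follows from proposition 3.1, Gaussian tails and a union bound over dyadic times. In the same way, using (3.3), we have except with probability $m^{-10}$
$$\int_\tau^{t_2}|\langle a,d-\bar d\rangle|=o(y(\tau))\quad(t_0\le\tau\le t_2),\qquad t_0|\langle a,\bar d(t_0)\rangle|+\int_{t_0}^{t_2}|\langle a,d\rangle|=o(1).$$

For $\tau\le t_0$ we have $P_0d(\tau)=\bar d(t_0)$. The affine function $\langle a,(t_0-\tau)\bar d(t_0)+\int_{t_0}^{t_2}\bar d\rangle$ is non-negative at $\tau=0$ and at $\tau=t_0$, by (5.1). So, with probability at least $t_1^{-1/2+c}$, we have $\sup_{[0,t_2]}|\xi|=o(1)$ and
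$$\xi(t_2)-\xi(\tau)\ge\begin{cases}-2\mu y(\tau),&\tau\le t_0,\\ cy(t_1),&t_0\le\tau\le t_1.\end{cases}$$

*Step 3. Two shifts.* Let $h=A\tilde h$, where $\tilde h_i=C\mu/\sqrt{msu_i^*}$ for the true columns with $u_i^*\ge1/(16t_0)$ and $x_i(t_2)=1$, and $\tilde h_i=0$ otherwise. Then
$$\langle h,\lambda(t_2)-\lambda(\tau)\rangle=\sum_i\tilde h_i(1-x_i(\tau))\ge0.$$
For $\tau\le t_0$, the non-deviant columns with $(1+\tau)u_i^*\in[1/8,1/4]$ make this sum at least $3\mu y(\tau)$. Also $|\langle h,\lambda\rangle|\le\|\tilde h\|_1=o(1)$ and $m\|h\|^2\le C\mu^2\log t_0=o(\log m)$.

The function $\langle b,\lambda\rangle/s$ increases from $0$ to $1/2+o(1)$ on $[0,t_2]$. Hence, for every $a$ in the event of step 2, we have $a+h+\theta b/s\in\mathcal T$ for a set of $\theta\in[0,3]$ of length at least $cy(t_1)$. By Fubini's theorem, some shift $h'=h+\theta b/s$ satisfies $\mathbb P(a+h'\in\mathcal T)\ge cy(t_1)t_1^{-1/2+c}$. It also satisfies $m\|h'\|^2\le C\eta\log m$.

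For $0<\delta<1$, Hölder's inequality gives $\mathbb P(a+h'\in\mathcal T)\le\mathbb P(\mathcal T)^{1-\delta}e^{m\|h'\|^2/2\delta}$. Taking $\delta$ a small absolute constant,
$$\mathbb P(\mathcal T)\ge\pi:=m^{-C\eta}t_1^{-1+c},$$
where $c$ and $C$ do not depend on $C_1$.

*Step 4. Counting.* We use the sample compression argument [9]. Condition on $u^*$, on $A_T$ and on the null columns touched by time $t_1$. At least $m/2$ null columns remain. They are independent Gaussians conditioned to be untouched by time $t_1$.

Let $F$ be the set of those first touched in $(t_1,t_2]$. The columns $A_F$ determine $\mathcal T$, and no other remaining column lies in $\mathcal T$. Hence, for $q\le m/4$, the probability that $|F|\le q$ and $\mathbb P(\mathcal T)\ge\pi$ is at most $n^{q+1}(1-\pi)^{m/4}$. It follows that $|F|\gtrsim m\pi$.

For $C_1$ large, some scale $t_3\asymp t_1$ therefore has $k(t_3)\ge m^\eta s/t_3$. Let $t$ maximize $k(t)/t$ among the scales $t\ge t_3$. Then $k(t)\ge k(t_3)$ and $t\le t_3n/k(t_3)\le m^{C\eta}$. ∎

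### 5.4. Proof of lemma 3.5

Put $N=\|u^*_{Y\cup Y'}\|^2$, and let $\tilde g$ be an independent copy of $g$ given $u^*$. The vectors $\tilde a_i=a_i+u_i^*(\tilde g-g)/N$ are independent $N(0,\mathrm{Id}/m)$ vectors, independent of $\mathcal F$. If $\tilde g_l$ are their weighted partial sums, then $g_l=\tilde g_l+(e_l/N)(g-\tilde g)$.

Write $\sqrt\gamma M=(\mathrm{Id}+M')O$, where $O$ has orthonormal rows and $\|M'\|\le\rho$. The Gaussian walk $O\tilde g_l/\sqrt\gamma$ can be written as $B(e_l/\gamma m)$. Chi-square tails bound all its dyadic increments, and give $\|M\tilde g\|\lesssim\sqrt{qN/m}$, with the stated probability. The proof of lemma 5.1(a) concludes. ∎

### 5.5. Proof of lemma 3.6

Put $v=b/\|b\|$, $\theta_i=\langle a_i,v\rangle$, $\ell=\langle v,\lambda\rangle$ and $\hat x_i=x_i-\theta_i\ell$. By proposition 3.1, $\ell$ is non-decreasing, and on $\mathcal I$ we have $\ell\asymp\sqrt s$ and $\dot\ell\lesssim\sqrt s/t^2$.

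*Step 1. Independence.* Condition on $u^*$, on $v$, on the null columns and on the vectors $a_i-\theta_iv$, $i\in T$. The component of $(\theta_i)_{i\in T}$ orthogonal to $u^*$ is Gaussian. Its coordinate along $u^*$ is independent of it, with density proportional to $\xi^{m-1}e^{-m\xi^2/2}$. This density is at most $C$ times that of $N(\sqrt{1-1/m},1/m)$. To bound failure probabilities, we may therefore treat the $\theta_i$ as independent Gaussians of variance $1/m$, with means between $0$ and $u_i^*/\|u^*\|$. In particular $|\theta_i|\lesssim m^{-1/2}$, and $|\theta_i\dot\ell|=o(\varepsilon)$ on $\mathcal I$.

By the definition of a scale, the datum in our units is a fixed multiple of $v$. The amplitudes are fixed up to a common factor $1+O(m^{-1/3})$. We ignore this factor, since its effect is absorbed by $\varepsilon$.

Condition further on the set of true columns touched by time $\tau_0$ and on their $\theta_i$. This fixes the past. The values $x_i(\tau_0)$ of the other true columns are then independent. Each is a Gaussian with some mean $\bar x_i$ and variance $\asymp s/m$, conditioned on the interval $I_i$ of values for which the column is untouched.

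*Step 2. Predicted times.* Call such a column a *candidate* if
$$u_i^*\in[\tfrac1{17},17],\qquad|\bar x_i|\le\log m,\qquad I_i\supset(\tfrac78,1),\qquad|\dot{\hat x}_i-\gamma u_i^*|\le20\varepsilon\ \text{ on }[1/\log m,\tau_0].$$
These conditions are determined by the conditioning. Put $\tilde\tau_i=\tau_0+(1-x_i(\tau_0))/(\gamma u_i^*)$.

On $(7/8,1)$ the density of $x_i(\tau_0)$ has logarithmic derivative $\lesssim1$, so the density itself is $\lesssim1$. Hence the density of $\tilde\tau_i$ on $[\tau_0,\tau_0+2H]$ equals a constant $f_i\lesssim1$, up to a relative error $\lesssim H$. Summing over candidates, define $\nu_W=\sum u_i^{*2}f_i$ and $\tilde e(\tau)=\sum u_i^{*2}\mathbf 1_{\tilde\tau_i\le\tau}$. Bernstein's inequality on a grid gives, for all windows at once,
$$|\tilde e(\tau)-\nu_W(\tau-\tau_0)|\lesssim rH^2+\sqrt{rH}\qquad(\tau_0\le\tau\le\tau_0+2H).$$

*Step 3. Actual times.* An untouched regular column with $x_i(\tau_0)=1-o(1)$ is a candidate. Only the condition on $I_i$ needs comment. We have $|x_i|\le1/2$ before time $1/\log m$, and $x_i$ increases afterwards. Since $\ell$ is non-decreasing, changing $\theta_i$ so that $x_i(\tau_0)$ stays in $(7/8,1)$ creates no earlier contact.

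A regular column with $\tau_i\in W$, or a regular candidate with $\tilde\tau_i\in W$, satisfies $|\tau_i-\tilde\tau_i|\le C\varepsilon H$. Therefore
$$\tilde e(\tau-C\varepsilon H)-\delta_W\le e_W(\tau)\le\tilde e(\tau+C\varepsilon H),$$
where $\delta_W$ is the sum of $u_i^{*2}$ over the irregular candidates with $\tilde\tau_i\le\tau_0+H-C\varepsilon H$. Such a candidate is either first touched in $W$, or first violates the bound on $\dot{\hat x}_i$ in $W$. It is thus counted in at most two disjoint windows, and (3.2) bounds $\sum\delta_W$.

*Step 4. Lower bound on the rate.* By (G3), (3.2), proposition 3.2 and the Gaussian tails of the $\theta_i$, at least $c\omega r$ regular columns satisfy
$$\gamma\tau_0u_i^*\in[1-4\omega,1-3\omega],\qquad\Delta_i\le\omega,\qquad|\theta_i|\ell(4)\le\omega.$$
They have $x_i(\tau_0)\in[1-6\omega,1-\omega]$ and $|\bar x_i-1|\le C\omega$. So they are candidates, with $f_i\ge c\exp(-C\omega^2m/s)=m^{-o(1)}$. ∎

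### 5.6. Proof of proposition 3.7

*Step 1. At least $k/6$ null columns turn in $(t,Lt]$.* Let $X$ be the set of null columns active at time $2t$. If $|X|<k/2$, at least $k/2$ columns have already turned in $(t,2t]$. Assume therefore that $k/2\le|X|\le k$.

Let $Y\cup Y'$ be the set of true columns untouched at time $2t$, and $Y$ the set of those untouched at time $Lt$. Propositions 3.1 and 3.2 give $\alpha\asymp L^{-3}$. Let $\bar R$ be the union of $Y'$ and the set $R$ of the scale $Lt$. Put $M=\gamma^{-1}A_X^TP_{T\setminus\bar R}$.

Apply (3.1) at time $Lt$, with $\Sigma$ made of $\bar R$, $X$ and the active null columns. By (G2), $\|E\|\lesssim\sqrt{Lk/m}$. The columns of $\bar R\setminus R$ are active, so $z_i=-(Ez)_i$ for them. Together with (3.3), this gives
$$\|w_X(Lt)-MA_Yu_Y^*\|\lesssim\varepsilon\sqrt{Lk/m}\,\|u_Y^*\|.$$
Also $\alpha\|Mg\|\lesssim\sqrt{\alpha k/m}\,\|u_Y^*\|$ by (G2). By lemma 3.5, the vector $\sqrt{\gamma m}\,w_X(Lt)/\|u_Y^*\|$ is within $o(\sqrt k)$ of a standard Gaussian vector independent of the signs $x_j(2t)$.

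Except with probability $e^{-ck}$, a third of the columns of $X$ therefore satisfy $x_j(2t)w_j(Lt)<0$. These columns have turned. The logarithm of the number of choices of $Y,Y',\bar R$ is $\lesssim s/t$, so (3.4) justifies the union bound.

*Step 2.* Cut $(1,2]$ into windows of length $L^{-102}$ at each scale in $[t,Lt)$. In one of them, $W_-$, a set $J$ of $\gtrsim kL^{-102}$ null columns turns. Let $Y$ now be the set of regular columns first touched in $W_-$. Lemma 3.6 gives $\|u_Y^*\|^2\lesssim rL^{-102}$. By (3.1)–(3.4), (G2) and lemma 5.1,
$$\sum_{j\in J}\sup_{W_-}w_j^2\le V(w_J)^2\lesssim\frac{|J|+r}m\,rL^{-102}+\frac{Lk}m\,\varepsilon^2r\lesssim|J|\,\frac rmL^{-102}.$$
Markov's inequality concludes. ∎

### 5.7. Proof of lemma 3.8

We may omit the triples with $Y_l=\varnothing$. Fix all the sets, and put $P=P_{T\setminus R}$. Since $G^S=E-E_{\cdot S}(\mathrm{Id}+E_{SS})^{-1}E_{S\cdot}$, we have $G^{S_l}_{J_lY_l}=(N_l-N_l')A_{Y_l}$, where
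$$N_l=\gamma^{-1}A_{J_l}^TP,\qquad N_l'=\gamma^{-1}E_{J_lS_l}(\mathrm{Id}+E_{S_lS_l})^{-1}A_{S_l}^TP.$$
When $\|E\|\le1/2$ we have $\|N_l\|\le C$ and $\|N_l'\|\le C\|E\|$.

Let $\Pi_l$ be the projection onto the row space of $N_l$, or onto that of $N_l'$. It has rank at most $|J_l|$ and does not depend on $A_{Y_{l'}}$ for $l'\ge l$. Reveal the blocks $A_{Y_l}$ in order. The tail bound for the norm of a Gaussian matrix [6, Chapter 9] gives
$$\mathbb E\exp\Big(\frac m8\sum_l\|\Pi_lA_{Y_l}\|^2\Big)\le\exp\Big(C\sum_l(|J_l|+|Y_l|)\Big).$$

For $N_l$, take a union bound over $R$, the $J_l$ and the $Y_l$. This costs $C\log n$ in the exponent for each listed index. For $N_l'$, list also $S_1$ and the differences $S_l\triangle S_{l+1}$. Adding the two resulting bounds proves the lemma. ∎

### 5.8. Proof of proposition 3.9

Let $\Sigma$ consist of $R$ and the null columns that are tight at some time of $(1,4]$. Then $|\Sigma|\lesssim Lk$ and $\|E\|\lesssim\varepsilon^2$.

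*Step 1. A tree of windows.* The root $W_0$ has length $H_0$ and starts where $W_-$ ends. A window of level $p$ has $L$ children of length $H_{p+1}$. Let $\nu$ be a power of two within a factor 2 of $\nu_{W_0}$, and put $y=\sqrt{\nu/m}$. Thus $r/(Lm)\le y^2\lesssim r/m$.

Call $j$ *$H$-critical* when $1-|x_j|\le\gamma yH^{3/2}$ and $|w_j|\le yH^{1/2}$. With a small constant $c_1>0$, put
$$q_p=\lfloor c_1^pkL^{-103-3p/4}\rfloor,\qquad Q_p=kL^{1-3p/4}\lesssim L^{104}q_p.$$

Let $X_{W_0}$ consist of the first $q_0$ null columns that were tight in $W_-$ and are $H_0$-critical at its end. They exist by proposition 3.7. For a child $W'$ of a window $W$ of level $p$, let $X_{W'}$ consist of the first $q_{p+1}$ elements of $X_W$ that are $H_{p+1}$-critical at the start of $W'$. If there are fewer, take all of them. Once $k$, $\nu$, the scale and $W_-$ are specified, $X_W$ is determined by the trajectory up to the start of $W$. There are polynomially many such specifications.

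Let $J_W$ be the union of $X_W$ and the set of columns that turn in $W$. These sets decrease along the tree.

Call $W$ *steady* if $|e_W(\tau)-\nu_W(\tau-\tau_0)|\le L^{-30}\nu_WH_p$ on $W$. By lemma 3.6, all but $\lesssim\varepsilon/H_p\le L^{p-1}$ windows of level $p$ are steady. The rates of a steady window and a steady child have ratio $1+o(1)$.

*Step 2. The fields in a window.* Let $W$ have level $p$ and start at $\tau_0$. Let $S$ be the active set at $\tau_0$, and put $G=G^{S\cap\Sigma}$. Define $\zeta=u_\Sigma-\mathbf 1_Sw_\Sigma$. Subtracting (3.1) at two times gives
$$w_\Sigma(\tau)-w_\Sigma(\tau_0)=-G\zeta(\tau).\tag{5.2}$$

Outside $J_W$, the function $\zeta$ is supported on columns that become active in $W$. Give such a column the *type* $p'$, where $p'$ is the least level of an ancestor $W'\supseteq W$ whose set $J_{W'}$ does not contain it. Let $Y_W^{p'}$ be the set of these columns of type $p'$.

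A column of type $p'$ does not turn in $W'$. It is therefore inactive from the start of $W'$ until it enters in $W$, and it enters only once in $W'$. If $p'\ge1$, it belongs to the set $J$ of the parent of $W'$.

The set $Y$ of regular columns first touched in $W$ lies in $Y_W^0$. Let $\zeta^{p'}$ be the restriction of $\zeta$ to $Y_W^{p'}$, after subtracting $u_i^*\mathbf 1_{\tau\ge\tau_i}$ for $i\in Y$. For $J\subset J_W$, (5.2) becomes
$$w_J(\tau)-w_J(\tau_0)=-\sum_{i\in Y,\ \tau_i\le\tau}u_i^*G_{Ji}-\sum_{p'\le p}G_{JY_W^{p'}}\zeta^{p'}-G_{JJ_W}\zeta_{J_W}.\tag{5.3}$$

Call $W$ *admissible* if $|X_W|=q_p$, if $|J_W|\lesssim Q_p$, and if its parent, when it has one, is good. The implied power of $\log m$ depends on $p$ and is fixed by the induction. Call $W$ *good* if it is admissible and steady, and
$$m\|G_{J_WY}\|^2\le L^2Q_p,\qquad\sum_{p'\le p}|||G_{J_WY_W^{p'}}\zeta^{p'}|||\le L^{-20}y\sqrt{q_pH_p}.\tag{5.4}$$
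The root is admissible. We prove three claims by induction on $p$.

(A) All but $\lesssim L^{p-1}$ admissible windows of level $p$ are good.

(B) A good window of level $p$ satisfies $|||w_{J_W}|||^2\lesssim y^2Q_pH_p$.

(C) A good window of level $p<\bar p$ has at least $L/4$ admissible children.

*Step 3. Proof of (A).* Fix $p'\le p$ and a window $W'$ of level $p'$. List the admissible windows of level $p$ inside $W'$ in temporal order. By step 2, their triples $(S\cap\Sigma,J_W,Y_W^{p'})$ satisfy the assumptions of lemma 3.8.

We bound the changes of $S$ along this list. The interval between two consecutive starts is a disjoint union of children of good windows contained in $W'$. A column that leaves $S$ turns in one of these children. So the total number of departures is
$$\lesssim\sum_{p'\le p''<p}L^{p''-p'+1}Q_{p''}\lesssim L^{1+p-p'}Q_p.$$
The number of entries exceeds it by at most $|\Sigma|$. Apply lemma 3.8 and sum over $W'$:
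$$m\sum_W\|G_{J_WY_W^{p'}}\|^2\lesssim L^{p'+1}k+L^{1+p}Q_p\lesssim L^{1+p+3p'/4}Q_p.\tag{5.5}$$

On the other hand,
$$\sum_W|||\zeta^{p'}|||^2\lesssim\varepsilon^2rL^{-3p'/4}.\tag{5.6}$$
For $p'=0$ each column occurs at most once, and (5.6) follows from (3.2) and lemma 5.1(c). For $p'\ge1$ each column occurs at most once in each $W'$. Lemma 5.1(c) and (B) at level $p'-1$ then bound the sum by $L^{p'}y^2Q_{p'-1}H_{p'-1}$. This suffices because $ky^2\lesssim\varepsilon^4r$.

By Markov's inequality, all but $\lesssim L^{p-1}$ windows satisfy, for every $p'$,
$$m\|G_{J_WY_W^{p'}}\|^2\le L^{2+3p'/4}Q_p,\qquad|||\zeta^{p'}|||^2\le\varepsilon^2rL^{1-p-3p'/4}.$$
The powers of $L^{p'}$ cancel in the product, so
$$|||G_{J_WY_W^{p'}}\zeta^{p'}|||^2\lesssim\varepsilon^2L^{3-p}Q_p\,r/m\lesssim\varepsilon^2L^{208}y^2q_pH_p.$$
By (3.4), this gives (5.4) and proves (A).

*Step 4. Proof of (B), and Brownian approximation.* Let $W$ be good, let $J$ be $X_W$ or $J_W$, and put $q=|J|$. Define
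$$Mv=(A_S^+v+\gamma^{-1}A^TP_Sv)_J=\gamma^{-1}\big[(\mathrm{Id}+E\mathbf 1_S)^{-1}A_\Sigma^TP_{T\setminus R}\,v\big]_J.$$
The equality follows from the same elimination as (3.1). The first form shows that $M$ depends only on the columns in $S\cup J$. The second shows that $\|\gamma MM^T-\mathrm{Id}\|\lesssim\varepsilon^2$, and that $Ma_i=G_{Ji}$ for $i\in\Sigma\setminus(S\cup J)$.

We now choose the set $Y'$ of lemma 3.5. At least $cr$ non-deviant true columns have amplitude in $[1/32,1/16]$, and they are untouched until time 4. Since $|Y|\lesssim rH_p$, they contain $\gtrsim L^{-70}/H_p$ disjoint blocks of size $L^{70}|Y|\le L^{-100}q_p$. Apply lemma 3.8 to these blocks, with $S\cap\Sigma$ and $J$ constant. By (3.4), one block $Y'$ satisfies $m\|G_{JY'}\|^2\lesssim q$. Then $\alpha\asymp L^{-70}$, and (5.4) gives
$$\alpha\|Mg\|\lesssim(\alpha L\sqrt{Q_p}+\sqrt{\alpha q})\sqrt{e/m}\lesssim L^{-17}y\sqrt{qH_p}.$$

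Lemma 3.5 now applies to the first term of (5.3). Its failure probability allows a union bound over $J$, $Y'$ and the ordered set $Y$.

Take first $J=J_W$. By lemma 5.1, the last term of (5.3) has norm $\lesssim\varepsilon^2|||w_{J_W}|||$. Each column of $J_W$ turns in $W$ or starts critical, so $|||w_{J_W}|||\le2V(w_{J_W})+y\sqrt{q_pH_p}$. Inserting (5.3) and absorbing its last term proves (B).

For either choice of $J$, put
$$\bar w_j(\tau)=w_j(\tau_0)-B_j\Big(\frac{e\,(\tau-\tau_0)}{\gamma mH_p}\Big).$$
The estimates above, steadiness and the modulus of continuity of $B$ give
$$\sum_{j\in J}\sup_W|w_j-\bar w_j|^2\lesssim L^{-30}qy^2H_p.$$
The moduli of the $B_j$ are independent and sub-Gaussian, so the failure probability is again of order $\exp(-q\log^2m)$.

Using (B) as well, all but $L^{-20}q$ columns of $J$ satisfy $|w_j-\bar w_j|\le L^{-2}y\sqrt{H_p}$ and $|w_j|\le1$ on $W$. Call them *accurate*. An accurate column can meet only the wall nearest to $x_j(\tau_0)$, and we orient its field towards that wall. Measure time in units of $H_p$, fields in units of $yH_p^{1/2}$, and distances to the wall in units of $\gamma yH_p^{3/2}$. The field and the distance of an accurate column are then within $2L^{-2}$ of the process of lemma 7.4 driven by $\bar w_j$. Given $\mathcal F$, these processes are independent. Their variance parameter $e/(\gamma\nu H_p)$ lies in $[1/4,4]$.

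*Step 5. Proof of (C).* Take $J=X_W$, and a child that starts in the second half of $W$. By lemma 7.4(a) and Chernoff's bound, at least $cL^{-3/4}q_p-L^{-20}q_p\ge q_{p+1}$ columns are $H_{p+1}$-critical at its start. The failure probability is at most $\exp(-cq_p/L)$. Since $X_W$ is determined by the past, only $Y$ and $Y'$ enter the union bound, apart from polynomially many choices. They contribute a factor at most $\exp(CL^{-100}q_p\log n)$.

Now take $J=J_W$. If an accurate column turns in a child, its field changes sign at zero distance from the wall. By continuity of $\bar w_j$, that child is counted by the variable $N$ of lemma 7.4(b). Except with probability $\exp(-q\log^2m)$, these variables have sum $\lesssim L^{1/4}q$. The other columns contribute at most $L^{-19}q$ pairs formed by a column and a child in which it turns. So all but $L/4$ children $W'$ satisfy $|J_{W'}|\lesssim Q_{p+1}$. This proves (C).

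*Step 6.* By (A) and (C), there are $\gtrsim L^{\bar p}$ good windows of level $\bar p$. Each is steady, so a regular column is first touched in its middle third. Apply lemma 7.4(c) to $X_W$, as in the first part of step 5. At least $cq_{\bar p}$ accurate columns stay away from the wall during the middle third and reach it during the last third. ∎

### 5.9. Proof of lemma 3.10

Fix the set $\Gamma=\Gamma(\tau'')$. Since $|\Gamma|<m$ and $T\not\subset\Gamma$, the pair $(\mathsf G,\mathsf c)=(A_\Gamma^TA_\Gamma,A_\Gamma^Tb)$ has a density. It determines the flow restricted to $\Gamma$ through $x=\tau\mathsf c-\mathsf GU$, where $U=\int u$. The pairs that produce a given finite sequence of signed tight and active sets form a semialgebraic set. It suffices to show that this set has empty interior when the sequence ends with a triple return.

Let $i$ be the column first touched at $\tau'$, and let $j,l$ be two of the returning columns. Choose $(\delta_j,\delta_l)\ne0$ with $\delta_jU_j(\tau')+\delta_lU_l(\tau')=0$. For small $\theta$, add $\theta\delta_j$ to $\mathsf G_{ij}=\mathsf G_{ji}$ and $\theta\delta_l$ to $\mathsf G_{il}=\mathsf G_{li}$. Keep the same function $U$.

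The functions $U_j$ and $U_l$ are constant from slightly before $\tau'$ until $\tau''$. So $x_i$ changes only on an earlier compact interval, on which $|x_i|<1$. The functions $x_j$ and $x_l$ change by $-\theta\delta_jU_i$ and $-\theta\delta_lU_i$, which vanish before $\tau'$. No other coordinate changes. Hence $U$ solves the perturbed problem until one of the three columns returns.

Since $U_i(\tau'')\ne0$, one sign of $\theta$ makes $j$ or $l$ return strictly before the third column. Arbitrarily small perturbations thus change the sequence. ∎

## 6. Glossary of notations, definitions

- **(i)** (Constants) $c,C$ denote positive constants whose values may change. Those in exponents of $m$ are absolute. We write $X\asymp Y$ for $cY\le X\le CY$. We write $X\lesssim Y$ for $X\le(\log m)^{O(1)}Y$, where the power may depend on $\eta$ and $C_0$.
- **(ii)** (Matrices) $\|\cdot\|$ is the Euclidean or operator norm. $A_J$ is a column submatrix and $G_{JY}$ is a block. $\mathbf 1_S$ is the coordinate projection on $S$. $A_S^+v$ is the vector of least squares coefficients, extended by zero.
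- **(iii)** (Variation norms) For a real function $f$ on an interval, $V(f)^2$ is the supremum of $\sum_l|f(t_{l+1})-f(t_l)|^2$ over increasing sequences, and $|||f|||=\sup|f|+V(f)$. For a vector function, $V(f)^2=\sum_jV(f_j)^2$ and $|||f|||^2=\sum_j|||f_j|||^2$. On a window, these are taken over its closure.

## 7. Mathematical background

**LEMMA 7.1 (Gaussian matrices and uniform samples).** *Under (H), with probability tending to one:*

*(G1) $\|A\|=O(1)$, and all $A_J$ with $|J|\le m/(\log m)^{1/4}$ have singular values $1+o(1)$. Also $\|b\|/\|u^*\|=1+O(m^{-1/3})$.*

*(G2) For all $R\subset T$ and all $J$ disjoint from $T\setminus R$,*
$$\|\gamma^{-1}A_J^TP_{T\setminus R}A_J-\mathrm{Id}\|\lesssim\sqrt{(|J|+|R|)/m}.$$

*(G3) Every subinterval of $[0,1]$ of length $v\ge m^{-3/4}$ contains $(1+o(1))sv$ amplitudes, and $\min_Tu_i^*\ge2m^{-2}$.*

*Proof.* The singular values of an $N\times q$ standard Gaussian matrix lie within $\sqrt q+v$ of $\sqrt N$, except with probability $2e^{-v^2/2}$ [6, Chapter 9]. Union bounds over $J$ and $R$ give (G1) and (G2). Chernoff's bound gives the counts in (G3), and a union bound gives the minimum. ∎

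**THEOREM 7.2 (Persistence of integrated Brownian motion [14], [1, Section 3.2]).** *For a standard Brownian motion $B$ and $X\ge1$,*
$$\mathbb P\Big(\int_0^vB\ge-1\ \text{ for all }v\le X\Big)\asymp X^{-1/4}.$$

**LEMMA 7.3 (Persistence with an irregular clock).** *Let $\phi$ be non-decreasing, with $v\le\phi(v)\le C'v$ on $[1,X]$. With probability at least $cX^{-1/2+c}$, we have $B(\phi(X))\ge0$ and $\int_1^vB\circ\phi\ge cv^{3/2}$ for all $v\in[C,X]$. The constants depend only on $C'$.*

*Proof.* Put $\kappa=2C'$, and call $[\kappa^l,\kappa^{l+1}]$ the $l$-th piece. It is *high* if $B\ge\kappa^{l/2}$ on it, and *shallow* if $B\ge-\kappa^{(l-5)/2}/2$ on it. A completed high piece adds at least $\kappa^{3l/2}$ to the integral. A shallow piece that follows it removes at most half of this amount.

Start from $B(1)=2$ and consider a block of $N$ pieces. For $2\le l\le N-2$, consider the event that pieces $0$ and $l-1$ are high, piece $l$ is shallow and contains a zero, $B>0$ elsewhere, and $B(\kappa^N)\ge2\kappa^{N/2}$. These events are disjoint. By the reflection principle and scaling, each has probability at least $c\kappa^{-N/2}$, with $c$ independent of $N$. For a large fixed $N$, their union therefore has probability at least $2\kappa^{-N/2}$.

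A higher starting value only raises the path, so we may iterate over successive blocks. In the block containing $\phi(X)$, require instead a high first piece and no zero, at a constant cost. The factor 2 per block gives the gain $X^c$. ∎

**LEMMA 7.4 (The reflected process).** *Let $w$ be a Brownian motion started at $w_0$, with variance parameter in $[1/4,4]$. For $\sigma_0\ge0$ put*
$$Z(\tau)=\int_0^\tau w,\qquad\sigma(\tau)=\max\big(\sigma_0,\max_{[0,\tau]}Z\big)-Z(\tau),\qquad h=1/L.$$

*(a) If $\sigma_0,|w_0|\le1$ and $\tau\in[1/2,1]$, then $\mathbb P(\sigma(\tau)\le h^{3/2}/2,\ |w(\tau)|\le h^{1/2}/2)\ge ch^{3/4}$.*

*(b) Let $N$ count the intervals $[(l-1)h,lh]$, $l\le L$, in which $(\sigma,w)$ visits $\{\sigma\le h^{3/2},|w|\le h^{1/2}\}$. From any initial state, $\mathbb E\exp(cN/L^{1/4})\le2$.*

*(c) If $\sigma_0,|w_0|\le1$, then with probability at least $c$ we have $\sigma\ge1$ on $[1/3,2/3]$ and $Z(1)\ge1+\max(\sigma_0,\max_{[0,2/3]}Z)$.*

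*Proof.* The condition $\sigma(\tau)\le\delta$ means that $\int_0^vw(\tau-\cdot)\ge-\delta$ for all $v\le\tau$, and that $Z(\tau)\ge\sigma_0-\delta$. Integrate over the value of $w(\tau)$ and read the path backwards. For time $\tau/2$ it is a free Brownian motion. It continues as a bridge to $w_0$, weighted by a transition density that is at most $C\tau^{-1/2}$. Theorem 7.2 and scaling give, from any initial state,
$$\mathbb P\big(\sigma(\tau)\le Ch^{3/2},\ |w(\tau)|\le Ch^{1/2}\big)\le C'(h/\tau)^{1/2}(h/\tau)^{1/4}.\tag{7.1}$$
An initial velocity of order $h^{1/2}$ changes only the constant in theorem 7.2. Indeed, from rest, a better state is reached in time $h$ with probability at least $c$.

(a) Take $w(\tau)\in[0,h^{1/2}/2]$, and let $B$ be the increment of the free part. By theorem 7.2 and Harris' inequality, with probability at least $ch^{1/4}$ the integral of $B$ stays above $-h^{3/2}/2$ and is at least 1 at time $\tau/2$.

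If $|B(\tau/2)|>C''$, then for some $l\ge1$ the increment of $B$ on $[2^{-l-1}\tau,2^{-l}\tau]$ exceeds $cC''2^{-l/4}$ in absolute value. This increment is independent of survival up to time $2^{-l-1}\tau$. So this case contributes at most $Ch^{1/4}\sum_l2^{l/4}\exp(-cC''^22^{l/2})$, which can be discarded for large $C''$. In the remaining case the transition density is at least $c$. With probability at least $c$, the bridge then keeps the integral positive and ends with a total of at least 1.

(b) After a visit, the event of (7.1) holds at the end of the current interval with probability at least $c$. Hence $\mathbb EN\le C\sum_{l\le L}l^{-3/4}\le CL^{1/4}$, uniformly in the initial state. The Markov property and Markov's inequality then give $\mathbb P(N\ge jC'L^{1/4})\le2^{-j}$.

(c) This follows from the support theorem for Brownian motion and compactness of the set of initial states. ∎
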